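# Singular parts and uniqueness for vector-valued BV-minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-valued BV-minimizers of convex variational integrals with linear growth in dimension $n\ge2$. The integrand satisfies a natural second-order upper bound and is elliptic at infinity across the radial direction. Neither rotational symmetry nor a lower bound in the radial direction is required. We prove that the singular part of the gradient of a local minimizer is itself curl-free. Locally it is a superposition of anisotropic area-minimizing boundaries, each carrying a constant jump direction. For autonomous $\mathrm C^2$-integrands with Hessian $O(1/|z|)$ and radial second derivative $o(1/|z|)$, we then treat the Dirichlet problem on bounded convex $\mathrm C^3$-domains with $\mathrm C^3$-data. Every generalized minimizer is in $\mathrm W^{1,1}$, and it is unique if the integrand is strictly convex. For the Neumann problem we remove the radial structure from a theorem of Beck, Bulíček & Gmeineder, and we show that its assumption of simple connectedness cannot be dropped.

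**MSC (2020):** 49N60, 49K20 (primary); 26B30, 35J57, 49Q20 (secondary)

**Contents**

1. Introduction
2. Statement of the results
3. Preliminaries
4. The structure of $\mathrm D^{\mathrm s}u$
5. The behavior of $\mathrm D^{\mathrm s}u$ at the boundary
6. Regularity and uniqueness on convex domains

A. The Neumann problem on an annulus

## 1 Introduction

Let $n\ge2$ and $N\ge1$ be integers, and let $\Omega$ be a bounded open set in $\mathbb R^n$. We consider integrals
$$F[w]:=\int_\Omega f(\,\cdot\,,\nabla w)\,\mathrm dx\qquad\text{for }w\colon\Omega\to\mathbb R^N,$$
whose integrand $f\colon\Omega\times\mathbb R^{Nn}\to\mathbb R$ satisfies the standing assumption
$$f\text{ is continuous, convex in }z,\text{ and }|f(x,z)|\le L(1+|z|).\tag{Lin}$$
Our main interest is the problem to
$$\text{minimize }F\text{ in }u_0+\mathrm W^{1,1}_0(\Omega,\mathbb R^N).\tag{P}$$
In general, (P) can only be solved in a generalized sense in $\mathrm{BV}(\Omega,\mathbb R^N)$; see Section 3.2. The gradient of a generalized minimizer is a measure $\mathrm Du=(\nabla u)\mathscr L^n+\mathrm D^{\mathrm s}u$, and its singular part enters the energy through the recession function $f^\infty$.

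Beck & Schmidt [8] characterized generalized minimizers by two extremality relations, which link $\nabla u$ and $\mathrm D^{\mathrm s}u$ to a solution of the dual problem. For strictly convex $f$, the first relation determines $\nabla u$. The second one is invariant under multiplication of $\mathrm D^{\mathrm s}u$ by positive constants, and it leaves the size of this measure open. Accordingly, uniqueness of $\mathrm Du$ is obtained in [8] under extra information which forces $\mathrm D^{\mathrm s}u=0$, such as continuity of the dual solution. This leaves two questions. What can $\mathrm D^{\mathrm s}u$ look like? And for which problems does strict convexity yield uniqueness?

For systems, the main approach so far rests on the $\mu$-ellipticity condition
$$\nabla^2f(z)(\xi,\xi)\ge c\,(1+|z|)^{-\mu}|\xi|^2 .\tag{1.1}$$
Together with the usual upper bound on $\nabla^2f$, it excludes singular parts for $\mu<1+2/n$, and for $\mu\le3$ if the minimizer is locally bounded; see [9, 7, 6]. Gmeineder [13] has recently shown that bounded minimizers of autonomous integrals can jump for every $\mu>3$. Beyond this threshold, one therefore has to use the boundary condition. For $N=1$ one can do so with barriers and the comparison principle [12, Chapter 1], but these tools are not available for general systems.

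In this paper we impose no lower bound on $\nabla^2f(z)$ in the direction of $z$, which is the direction responsible for large $\mu$ in the model cases. We only ask for ellipticity across this direction, at large $|z|$. We show that $\mathrm D^{\mathrm s}u$ then consists of minimal hypersurfaces, each of which solves a *scalar* problem. For smooth data, these hypersurfaces can reach $\partial\Omega$ only tangentially, and in a convex domain this is impossible. In this way we obtain $\mathrm W^{1,1}$-regularity and uniqueness for a large class of systems without (1.1) and without symmetry.

## 2 Statement of the results

We use two hypotheses besides (Lin). The first is an upper bound of second order. Whenever $[x-h,x+h]\subset\Omega$, $z\in\mathbb R^{Nn}$, and $B\in\mathbb R^{n\times n}$ with $|B|\le\frac12$, we require
$$\begin{gathered}|f(x+h,z)-f(x,z)|\le L(1+|z|)|h|,\\ f(x+h,z+zB)+f(x-h,z-zB)-2f(x,z)\le L(1+|z|)(|h|^2+|B|^2).\end{gathered}\tag{Reg}$$
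The second is ellipticity at infinity. For some $\lambda>0$, some $R\ge1$, and all $x\in\Omega$, we require that
$$z\mapsto f(x,z)-\lambda|z|\text{ is convex on every convex subset of }\{|z|>R\}.\tag{Ell}$$
For $\mathrm C^2$-integrands, (Ell) means $\nabla_z^2f(x,z)(\xi,\xi)\ge\lambda|\xi^\perp|^2/|z|$ for $|z|>R$, where $\xi^\perp$ is the component of $\xi$ orthogonal to $z$. Both hypotheses hold for the total variation integrand $|z|$. They also hold for every *elliptic norm* $\phi$, by which we mean that $\phi$ is $\mathrm C^2$ away from $0$ and that $\phi-\lambda|\cdot|$ is convex for some $\lambda>0$.

**Theorem 2.1** (structure of the singular part). *Assume* (Lin), (Reg), (Ell), *and let $u\in\mathrm{BV}(\Omega,\mathbb R^N)$ be a local minimizer. Then*
$$\operatorname{curl}\nabla u=0\qquad\text{and}\qquad\operatorname{curl}\mathrm D^{\mathrm s}u=0\qquad\text{in }\Omega.\tag{2.1}$$
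*Moreover, let $U\subset\Omega$ be open and simply connected. Then there are a $\sigma$-finite measure space $(I,\varkappa)$ and measurable families of unit vectors $a_\iota\in\mathbb R^N$ and of sets $E_\iota$ of finite perimeter in $U$ with*
$$\mathrm D^{\mathrm s}u=\int_Ia_\iota\otimes\mathrm D\mathbb 1_{E_\iota}\,\mathrm d\varkappa(\iota),\qquad|\mathrm D^{\mathrm s}u|=\int_I|\mathrm D\mathbb 1_{E_\iota}|\,\mathrm d\varkappa(\iota)\qquad\text{in }U.\tag{2.2}$$
*Each $E_\iota$ minimizes the anisotropic perimeter $E\mapsto\int_Uf^\infty(\,\cdot\,,a_\iota\otimes\mathrm D\mathbb 1_E)$ under modifications compactly contained in $U$.*

For $N=1$ and $f(z)=|z|$, the minimality of level sets is a classical result of Bombieri, De Giorgi & Giusti [10]. In Theorem 2.1 the integrand need not be homogeneous, and there is no coarea formula for $u$. The point of (2.2) is that minimality forces the direction $a_\iota$ to be constant along each hypersurface.

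For the Dirichlet problem we strengthen (Reg) to
$$f\in\mathrm C^2(\mathbb R^{Nn})\text{ is independent of }x,\qquad|\nabla^2f(z)|\le\frac L{1+|z|},\qquad\lim_{|z|\to\infty}\frac{\nabla^2f(z)(z,z)}{|z|}=0.\tag{Hes}$$
The last condition is a mild upper bound, since by (Lin) the radial second derivative is integrable along every ray. Our main result is the following.

**Theorem 2.2** ($\mathrm W^{1,1}$-regularity and uniqueness on convex domains). *Assume that $f$ satisfies* (Lin), (Ell), (Hes), *that $\Omega$ is a bounded convex domain of class $\mathrm C^3$, and that $u_0\in\mathrm C^3(\mathbb R^n,\mathbb R^N)$. Then every generalized minimizer of* (P) *belongs to $\mathrm W^{1,1}(\Omega,\mathbb R^N)$. If $f$ is strictly convex, then* (P) *has exactly one generalized minimizer.*

The theorem applies, in all dimensions, to the following strictly convex integrands:

* $(1+\phi(z)^p)^{1/p}$, with an elliptic norm $\phi$ on $\mathbb R^{Nn}$ and any $p>2$. These violate (1.1) for every $\mu<p+1$.
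* $\phi(z,1)$, with an elliptic norm $\phi$ on $\mathbb R^{Nn+1}$.
* $\int_0^{|z|}\int_0^s(1+t)^{-\mu}\,\mathrm dt\,\mathrm ds$, with any $\mu>1$.

We do not claim that the minimizer attains the values $u_0$. For systems, attainment is a separate issue, which Meyer [14] has studied under a quasi-isotropy condition. We also recall that, for general data, uniqueness fails already for the scalar area integral [15, 3].

Convexity of $\Omega$ enters only in the last steps of the proof. The main estimate holds on every smooth domain.

**Theorem 2.3** (tangential contact with the boundary). *Assume the hypotheses of the first part of Theorem 2.2, except for the convexity of $\Omega$. Let $d:=\operatorname{dist}(\,\cdot\,,\partial\Omega)$. For a generalized minimizer $u$, let $A:=\frac{\mathrm{dD^s}u}{\mathrm d|\mathrm{D^s}u|}$. Then*
$$\lim_{h\searrow0}\frac1h\int_{\Omega\cap\{d<h\}}\big|A-(A\nabla d)\otimes\nabla d\big|^2\,\mathrm d|\mathrm D^{\mathrm s}u|=0.\tag{2.3}$$

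Theorems 2.1, 2.3, and 2.2 are proved in Sections 4, 5, and 6, respectively. We record two direct consequences of (2.1).

**Corollary 2.4** (singular parts reach the boundary). *In the situation of Theorem 2.1, let $f$ be independent of $x$. If $\mathrm D^{\mathrm s}u$ has compact support in $\Omega$, then $\mathrm D^{\mathrm s}u=0$.*

*Proof.* By (2.1) and $n\ge2$, we have $\mathrm D^{\mathrm s}u=\mathrm DV$ for a compactly supported $V\in\mathrm{BV}(\mathbb R^n,\mathbb R^N)$. For $t>1$ close to $1$, the function $V(t\,\cdot\,)-V$ has compact support in $\Omega$. Adding it to $u$ changes the energy by $(t^{1-n}-1)\int f^\infty(\mathrm DV)$. Since $\mathrm DV(\mathbb R^n)=0$, property (3.1) below gives $\int f^\infty(\mathrm DV)\ge\lambda|\mathrm DV|(\mathbb R^n)$. Thus minimality yields $\mathrm DV=0$. ∎

**Corollary 2.5** (Neumann problem). *Let $\Omega$ be a bounded, simply connected Lipschitz domain. Assume* (Lin), (Reg), (Ell), *and $f(x,z)\ge c|z|-L$ with $c>0$. Then $\overline F$ has a minimizer in $\mathrm{BV}(\Omega,\mathbb R^N)$, and every minimizer is in $\mathrm W^{1,1}(\Omega,\mathbb R^N)$. If $f$ is strictly convex in $z$, it is unique up to constants.*

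*Proof.* Here $\overline F$ is the extension of $F$ from Section 3.2. A minimizer $u$ exists by Reshetnyak's semicontinuity theorem. By (2.1) we have $\nabla u=\nabla v$ for some $v\in\mathrm W^{1,1}(\Omega,\mathbb R^N)$, and then $F[v]\le\overline F[u]-c|\mathrm D^{\mathrm s}u|(\Omega)$. Hence $\mathrm D^{\mathrm s}u=0$. Under strict convexity, any two minimizers have the same gradient. ∎

For $f(x,z)=g(|z|)-T_0(x)\cdot z$ with strictly convex $g$ and $T_0\in\mathrm W^{2,\infty}$, this is the main result of Beck, Bulíček & Gmeineder [4]. They ask whether simple connectedness is needed. Appendix A shows that it is.

The work [4], which builds on Beck, Bulíček, Málek & Süli [5], is the closest predecessor of ours. The idea of proving $\operatorname{curl}\nabla u=0$ by truncating large gradients comes from there, where it is carried out under radial structure. As pointed out in [4] and in [13, Section 3.1], that argument does not settle the Dirichlet problem, because it loses the boundary values. The decomposition (2.2) and Theorem 2.3 overcome this obstruction. Two further tools have precedents. Symmetric inner variations were combined with convexity by Chambolle & Łasica [11] in vectorial denoising. The test field in Lemma 6.1 is in the spirit of the maximum principle of Solomon & White [16].

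## 3 Preliminaries

### 3.1 Notation

We follow [2] for BV-functions, and we use the coarea formula, the disintegration theorem, and Reshetnyak's theorems from there. The letters $c$ and $C$ denote positive constants which may change from line to line.

For $\xi\in\mathbb R^n$ and $z\in\mathbb R^{Nn}$, the array $\xi\wedge z$ has the entries $\xi_iz^\alpha_j-\xi_jz^\alpha_i$, and $\operatorname{curl}:=\nabla\wedge{}$. On a simply connected open set, a curl-free finite measure is the gradient of a $\mathrm{BV}_{\rm loc}$-function. This function is in $\mathrm W^{1,1}$ if the measure is absolutely continuous and the set is a bounded Lipschitz domain [4, Lemma 2.4]. Alberti's theorem [1] states that $\frac{\mathrm{dD^s}u}{\mathrm d|\mathrm{D^s}u|}$ has rank one $|\mathrm D^{\mathrm s}u|$-a.e., for every BV-function $u$.

### 3.2 Functionals on BV

Under (Lin) and (Reg), the function $f^\infty(x,z):=\lim_{t\to\infty}f(x,tz)/t$ is continuous. From (Ell) we obtain that
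$$f^\infty(x,\cdot\,)-\lambda|\cdot|\text{ is convex on }\mathbb R^{Nn}.\tag{3.1}$$
Indeed, convexity holds on segments which avoid $0$, and hence on all segments by continuity.

For a finite $\mathbb R^{Nn}$-valued measure $\Lambda$ we set
$$f(\,\cdot\,,\Lambda):=f\Big(\cdot\,,\frac{\mathrm d\Lambda^{\rm a}}{\mathrm d\mathscr L^n}\Big)\mathscr L^n+f^\infty\Big(\cdot\,,\frac{\mathrm d\Lambda^{\rm s}}{\mathrm d|\Lambda^{\rm s}|}\Big)|\Lambda^{\rm s}|.$$
This measure obeys Jensen's inequality with respect to $\Lambda$, and it satisfies $f(\,\cdot\,,\Lambda+\Lambda')\le f(\,\cdot\,,\Lambda)+f^\infty(\,\cdot\,,\Lambda')$. We put $\overline F[w]:=\int_\Omega f(\,\cdot\,,\mathrm Dw)$. A function $u\in\mathrm{BV}(\Omega,\mathbb R^N)$ is a *local minimizer* if $\overline F[u]\le\overline F[u+\varphi]$ for all $\varphi\in\mathrm{BV}(\Omega,\mathbb R^N)$ with compact support.

Now let $\Omega$ be a Lipschitz domain with inward unit normal $e$, and let $f$ be independent of $x$. A *generalized minimizer* of (P) is a minimizer of
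$$\overline F_{u_0}[w]:=\overline F[w]+\int_{\partial\Omega}f^\infty\big((w-u_0)\otimes e\big)\,\mathrm d\mathscr H^{n-1}$$
in $\mathrm{BV}(\Omega,\mathbb R^N)$. Subtracting a linear function from $f$ does not change the minimizers. By (3.1) we may therefore assume $f^\infty\ge\lambda|\cdot|$ when dealing with (P), and generalized minimizers exist.

We use the following approximation result [8, Theorem 4.1, Lemma 4.3]. For every $w\in\mathrm{BV}(\Omega,\mathbb R^N)$ there are
$$w_j\in u_0+\mathrm C^\infty_{\rm cpt}(\Omega,\mathbb R^N)\quad\text{with}\quad w_j\to w\text{ in }\mathrm L^1\quad\text{and}\quad F[w_j]\to\overline F_{u_0}[w].\tag{3.2}$$

### 3.3 Inner variations

**Lemma 3.1** (symmetric inner variations). *Assume* (Lin) *and* (Reg), *and let $\Phi_t$ be the flow of $X\in\mathrm C^2_{\rm cpt}(\Omega,\mathbb R^n)$. For $w\in\mathrm{BV}(\Omega,\mathbb R^N)$ and $|t|\le t_0$ we have*
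$$\overline F[w\circ\Phi_t]+\overline F[w\circ\Phi_{-t}]-2\overline F[w]\le Ct^2\big(\mathscr L^n(\Omega)+|\mathrm Dw|(\Omega)\big).$$
*The constants $t_0$ and $C$ depend on $X$ only through $\|X\|_{\mathrm C^2}$ and $\operatorname{dist}(\operatorname{spt}X,\partial\Omega)$.*

*Proof.* By a change of variables, $\overline F[w\circ\Phi_t]=\int_\Omega(j_tq_t)(\,\cdot\,,\mathrm Dw)$, where
$$q_t(x,z):=f\big(\Phi_{-t}(x),z\,\nabla\Phi_{-t}(x)^{-1}\big),\qquad j_t:=\det\nabla\Phi_{-t}.$$
Up to errors $O(t^2)$, we have $\Phi_{-t}(x)=x-tX$, $\nabla\Phi_{-t}^{-1}=\mathrm{Id}+t\nabla X$, and $j_t=1-t\operatorname{div}X$. By (Lin), $f$ is Lipschitz in $z$. Hence (Reg) gives
$$q_t+q_{-t}-2f\le Ct^2(1+|z|),\qquad|q_t-q_{-t}|\le C|t|(1+|z|).$$
It follows that $j_tq_t+j_{-t}q_{-t}-2f\le Ct^2(1+|z|)$. The corresponding bound for the recession functions follows by scaling, and integration proves the claim. ∎

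## 4 The structure of $\mathrm D^{\mathrm s}u$

In this section we work under the hypotheses of Theorem 2.1. We fix an even mollifier $\omega\in\mathrm C^\infty_{\rm cpt}(\mathrm B_1)$ with $\omega\ge0$. Like every such function, it satisfies $|\nabla\omega|^2\le C\omega$. We set $P_\varepsilon:=\omega_\varepsilon*\mathrm Du$ and consider the defect in Jensen's inequality,
$$J_\varepsilon(x):=\int\omega_\varepsilon(x-y)\,\mathrm d\big[f(x,\mathrm Du)\big](y)-f(x,P_\varepsilon(x))\ge0.$$
Here the first argument of $f$ is frozen at $x$.

**Lemma 4.1** (quadratic bound for the defect). *For every compact $K\subset\Omega$ and all small $\varepsilon$, we have $\int_KJ_\varepsilon\,\mathrm dx\le C\varepsilon^2$.*

*Proof.* Take $\eta\in\mathrm C^\infty_{\rm cpt}(\Omega)$ with $\eta=1$ near $K$. For $y\in\mathrm B_1$, let $\Phi^y_t$ be the flow of the field $x\mapsto\eta(x)y$. The function
$$\tilde u:=\int u\circ\Phi^y_\varepsilon\;\omega(y)\,\mathrm dy$$
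agrees with $u$ outside $\operatorname{spt}\eta$ and with $\omega_\varepsilon*u$ near $K$. The measure
$$\int f\big(\cdot\,,\mathrm D(u\circ\Phi^y_\varepsilon)\big)\,\omega(y)\,\mathrm dy-f(\,\cdot\,,\mathrm D\tilde u)$$
is non-negative by Jensen's inequality. On $K$ it equals $J_\varepsilon\mathscr L^n$, by Fubini's theorem. Since $\overline F[\tilde u]\ge\overline F[u]$, we get
$$\int_KJ_\varepsilon\,\mathrm dx\le\int\big(\overline F[u\circ\Phi^y_\varepsilon]-\overline F[u]\big)\omega(y)\,\mathrm dy.$$
Now use $\Phi^{-y}_\varepsilon=\Phi^y_{-\varepsilon}$, the evenness of $\omega$, and Lemma 3.1. ∎

*Proof of* (2.1). Fix a point $x$ at which $P:=P_\varepsilon(x)$ satisfies $|P|>2R$. Choose $\sigma\in\partial_zf(x,P)$ and put
$$D(z):=f(x,z)-f(x,P)-\sigma\cdot(z-P).$$
Let $\perp$ denote the component orthogonal to $P$. For $|\xi-P|\le|P|/2$, hypothesis (Ell) gives
$$D(\xi)\ge\lambda\Big(|\xi|-\xi\cdot\frac P{|P|}\Big)\ge\frac{\lambda|\xi^\perp|^2}{2|\xi|}.$$
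For arbitrary $z$, we apply this to $\xi=P+t(z-P)$ with $t=\frac{|P|}{2(|z|+|P|)}$. Convexity gives $D(z)\ge D(\xi)/t$, and thus
$$D(z)\ge\frac\lambda6\,\frac{|z^\perp|^2}{|z|+|P|}.\tag{4.1}$$

The number $J_\varepsilon(x)$ is the integral of $\omega_\varepsilon(x-\cdot\,)$ against the measure $D(\mathrm Du)$. We have $(\partial_iP_\varepsilon(x))^\perp=\int\partial_i\omega_\varepsilon(x-y)\,\mathrm d(\mathrm Du)^\perp(y)$. Hence (4.1), the Cauchy–Schwarz inequality, and $|\nabla\omega|^2\le C\omega$ yield
$$|(\partial_iP_\varepsilon(x))^\perp|\le C\varepsilon^{-1}J_\varepsilon(x)^{1/2}\big(\varepsilon^{-n}|\mathrm Du|(\mathrm B_\varepsilon(x))\big)^{1/2}.$$
With $Q_\varepsilon:=P_\varepsilon/|P_\varepsilon|$, the left-hand side equals $|P_\varepsilon||\partial_iQ_\varepsilon|$. By Lemma 4.1 we conclude that
$$\int_{K\cap\{|P_\varepsilon|>2R\}}|P_\varepsilon||\nabla Q_\varepsilon|\,\mathrm dx\le C\tag{4.2}$$
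uniformly in $\varepsilon$.

For $j>2R$, choose a smooth function $\chi_j$ with values in $[0,1]$ such that $\chi_j=1$ on $[0,j]$, $\chi_j=0$ on $[j^2,\infty)$, and $|t\chi_j'(t)|\le2/\log j$. From $\operatorname{curl}P_\varepsilon=0$ we get $\nabla|P_\varepsilon|\wedge Q_\varepsilon=-|P_\varepsilon|\operatorname{curl}Q_\varepsilon$. Therefore
$$\operatorname{curl}\big(\chi_j(|P_\varepsilon|)P_\varepsilon\big)=-\chi_j'(|P_\varepsilon|)\,|P_\varepsilon|^2\operatorname{curl}Q_\varepsilon .$$
By (4.2), the right-hand side has $\mathrm L^1(K)$-norm at most $C/\log j$. As $\varepsilon\searrow0$, the functions $\chi_j(|P_\varepsilon|)P_\varepsilon$ converge boundedly and a.e. to $\chi_j(|\nabla u|)\nabla u$. Sending first $\varepsilon\searrow0$ and then $j\to\infty$, we obtain $\operatorname{curl}\nabla u=0$. Since $\operatorname{curl}\mathrm Du=0$, this proves (2.1). ∎

For the rest of this section we write $m:=|\mathrm D^{\mathrm s}u|$ and $\mathrm D^{\mathrm s}u=Am$. By Alberti's theorem, $A=a\otimes\nu$ holds $m$-a.e., with unit vectors $a$ and $\nu$. In particular $AA^{\sf T}=a\otimes a$. The next lemma expresses that this projection is constant in the directions orthogonal to $\nu$.

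**Lemma 4.2** (constancy of the jump direction). *For every $\psi\in\mathrm C^1(\mathbb R^{N\times N})$, the measure $\psi(AA^{\sf T})\mathrm D^{\mathrm s}u$ is curl-free in $\Omega$.*

*Proof.* Put $\pi_\varepsilon:=\omega_\varepsilon*\mathrm D^{\mathrm s}u$. We have $f(x,P_\varepsilon)\le f(x,\omega_\varepsilon*\nabla u)+f^\infty(x,\pi_\varepsilon)$. Applying Jensen's inequality to $f$ and to the convex function in (3.1), we find
$$J_\varepsilon\ge\lambda\big(\omega_\varepsilon*m-|\pi_\varepsilon|\big).$$
Let $H_\varepsilon:=\pi_\varepsilon/|\pi_\varepsilon|$, with a fixed unit matrix as the value where $\pi_\varepsilon=0$. Then
$$\int\omega_\varepsilon(x-y)|A(y)-H_\varepsilon(x)|^2\,\mathrm dm(y)=2\big(\omega_\varepsilon*m-|\pi_\varepsilon|\big)(x)\le CJ_\varepsilon(x).$$
The smooth functions $A_\varepsilon:=\omega_\varepsilon*H_\varepsilon$ satisfy $|A_\varepsilon|\le1$ and
$$|A_\varepsilon(y)-A(y)|^2+\varepsilon^2|\nabla A_\varepsilon(y)|^2\le C\int\omega_\varepsilon(x-y)|H_\varepsilon(x)-A(y)|^2\,\mathrm dx.$$
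We integrate with respect to $m$ over an open set $\Omega'\Subset\Omega$ and use Lemma 4.1. It follows that $A_\varepsilon\to A$ in $\mathrm L^2(\Omega',m)$ and that, along a subsequence, $\nabla A_\varepsilon$ converges weakly in this space to some $G$.

For $\Theta\in\mathrm C^1(\mathbb R^{Nn})$, (2.1) gives $\operatorname{curl}(\Theta(A_\varepsilon)Am)=\nabla[\Theta(A_\varepsilon)]\wedge A\,m$. In the limit we obtain
$$\operatorname{curl}\big(\Theta(A)Am\big)=\big(\Theta'(A)G\big)\wedge A\;m\qquad\text{in }\Omega'.\tag{4.3}$$

Since $A$ has rank one, its rows satisfy $A^\beta_jA^\alpha=A^\alpha_jA^\beta$. We multiply this identity by $m$ and compute the curl of both sides with (4.3). If $G^\alpha_j\in\mathbb R^n$ denotes the part of $G$ belonging to the entry $A^\alpha_j$, the result is
$$(a^\alpha G^\beta_j-a^\beta G^\alpha_j)\wedge\nu=0\qquad m\text{-a.e.}$$
Hence, for every $\tau\perp\nu$, the matrix $G\tau:=(G^\alpha_j\cdot\tau)$ has the form $a\otimes b$.

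Finally, choose $\Theta$ with $\Theta(z)=\psi(zz^{\sf T}/|z|^2)$ near the unit sphere. Then $t\mapsto\Theta(a\otimes(\nu+tb))$ is constant near $0$. So $\Theta'(A)G\tau=0$ for all $\tau\perp\nu$, which means that $\Theta'(A)G$ is parallel to $\nu$. The right-hand side of (4.3) therefore vanishes. ∎

*Completion of the proof of Theorem 2.1.* We disintegrate $m=\int m_\Pi\,\mathrm d\varkappa_0(\Pi)$ with respect to the map $AA^{\sf T}$. Its values are the orthogonal projections $\Pi=a_\Pi\otimes a_\Pi$ of rank one, and we choose the unit vector $a_\Pi$ as a Borel function of $\Pi$. By Lemma 4.2 we have
$$\int\psi(\Pi)\Big[\int\nabla\varphi\wedge A\,\mathrm dm_\Pi\Big]\mathrm d\varkappa_0(\Pi)=0$$
for all $\psi$ and all test functions $\varphi$. Using a countable dense set of test functions, we see that $Am_\Pi$ is curl-free for $\varkappa_0$-a.e. $\Pi$.

Consequently $Am_\Pi=a_\Pi\otimes\mathrm Dv_\Pi$ in $U$, with a scalar function $v_\Pi\in\mathrm{BV}_{\rm loc}(U)$. If we normalize its mean value on a fixed ball, then $v_\Pi$ depends measurably on $\Pi$. The coarea formula now gives (2.2), with
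$$\iota=(\Pi,t),\qquad\varkappa=\varkappa_0\otimes\mathscr L^1,\qquad a_\iota=a_\Pi,\qquad E_\iota=\{v_\Pi>t\}.$$
Write $\mathrm D\mathbb 1_{E_\iota}=\nu_\iota|\mathrm D\mathbb 1_{E_\iota}|$. The two identities in (2.2) imply
$$A=a_\iota\otimes\nu_\iota\qquad|\mathrm D\mathbb 1_{E_\iota}|\text{-a.e., for }\varkappa\text{-a.e. }\iota.\tag{4.4}$$

It remains to prove minimality. Set $V_\iota:=a_\iota\mathbb 1_{E_\iota}$ and $\mathcal P[V]:=\int_Uf^\infty(\,\cdot\,,\mathrm DV)$. Fix $\eta\in\mathrm C_{\rm cpt}^\infty(U,[0,1])$ and a polynomial map $w$. We claim that
$$\mathcal P[V_\iota+\eta(w-V_\iota)]\ge\mathcal P[V_\iota]\qquad\text{for }\varkappa\text{-a.e. }\iota.\tag{4.5}$$
Suppose that this fails on a set $W$ with $0<\varkappa(W)<\infty$, and put $\varphi:=\int_W\eta(w-V_\iota)\,\mathrm d\varkappa$. Subadditivity and (4.4) give
$$\int_Uf^\infty(\,\cdot\,,\mathrm D^{\mathrm s}u+\mathrm D\varphi)<\int_I\mathcal P[V_\iota]\,\mathrm d\varkappa=\int_Uf^\infty(\,\cdot\,,\mathrm D^{\mathrm s}u).$$
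Thus $\overline F[u+\varphi]<\overline F[u]$, a contradiction.

After discarding a null set, (4.5) holds for all polynomials with rational coefficients and for a sequence of functions $\eta$ whose sets $\{\eta=1\}$ exhaust $U$. Let $V$ be a BV-function which agrees with $V_\iota$ outside a compact set, and take $\eta=1$ near this set. The left-hand side of (4.5) is at most
$$\int_U(1-\eta)f^\infty(\,\cdot\,,\mathrm DV_\iota)+\int_U\eta f^\infty(\,\cdot\,,\nabla w)\,\mathrm dx+C\int_U|\nabla\eta||w-V_\iota|\,\mathrm dx.$$
Let $w$ approximate mollifications of $V$ in $\mathrm C^1(\operatorname{spt}\eta)$. By Reshetnyak's continuity theorem, the last expression then tends to $\mathcal P[V]$. Hence $\mathcal P[V]\ge\mathcal P[V_\iota]$. ∎

## 5 The behavior of $\mathrm D^{\mathrm s}u$ at the boundary

We now assume the hypotheses of Theorem 2.3 and fix a generalized minimizer $u$. We choose $d_0>0$ so small that the signed distance function is $\mathrm C^3$ within distance $2d_0$ of $\partial\Omega$. We write $\Omega_h:=\Omega\cap\{d<h\}$ and $e:=\nabla d$, so that $\partial_ee=0$. A prime denotes tangential parts:
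$$z':=z-(ze)\otimes e,\qquad\partial_i':=\partial_i-e_i\partial_e,\qquad\nabla':=(\partial_1',\dots,\partial_n').$$
We fix fields $X_1,\dots,X_n\in\mathrm C^2_{\rm cpt}(\mathbb R^n,\mathbb R^n)$ with $\partial_{X_i}=\partial_i'$ on $\overline{\Omega_{d_0}}$. Their flows preserve $\Omega$.

By (Hes), the functions $f(t\,\cdot\,)/t$ converge to $f^\infty$ in $\mathrm C^1_{\rm loc}(\mathbb R^{Nn}\setminus\{0\})$, and $\nabla f^\infty$ is Lipschitz on the unit sphere. Together with (3.1), this gives
$$c|A-B|^2\le f^\infty(B)-\nabla f^\infty(A)\cdot B\le C|A-B|^2\qquad\text{for }|A|=|B|=1.\tag{5.1}$$
We also note that the integrand $(x,z)\mapsto f(z+\nabla u_0(x))$ satisfies (Lin) and (Reg) on every ball.

In the next lemma, $\mathrm Du$ is extended to $\overline\Omega$ by the measure $(u-u_0)\otimes e\,\mathscr H^{n-1}\llcorner\partial\Omega$.

**Lemma 5.1** (approximation with tangential estimates). *There are $\delta_k\to0$, $\delta_k>0$, and $u_k\in\mathrm W^{2,2}(\Omega,\mathbb R^N)$ with $u_k=u_0$ on $\partial\Omega$ such that the following statements hold.*

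1. *We have $u_k\to u$ in $\mathrm L^1$ and $\delta_k\int_\Omega|\nabla u_k|^2\,\mathrm dx\to0$.*
2. *The measures $|\nabla u_k|\mathscr L^n$ weak-$*$-converge on $\overline\Omega$ to a measure $M$ with $M^{\rm s}=|\mathrm D^{\mathrm s}u|$.*
3. *The fields $\tau_k:=\nabla f(\nabla u_k)+\delta_k\nabla u_k$ satisfy $|\operatorname{div}\tau_k|\le1$.*
4. *With $\mathcal E_k^2:=\sum_i\nabla^2f(\nabla u_k)(\partial_i'\nabla u_k,\partial_i'\nabla u_k)$, we have*
$$\sup_k\int_{\Omega_{d_0}}\big(\mathcal E_k^2+\delta_k|\nabla'\nabla u_k|^2\big)\,\mathrm dx<\infty.\tag{5.2}$$

*Proof.* Let $(w_j)$ be the sequence from (3.2) for $w=u$. Put
$$\kappa_k:=k^{-1}(1+\|w_k-u_0\|_{\mathrm C^2})^{-2}.$$
Choose $j=j(k)\ge k$ with $F[w_j]\le\overline F_{u_0}[u]+\kappa_k/k$. Then choose $\delta_k\in(0,1/k)$ with $\delta_k\|\nabla w_j\|_2^2\le\kappa_k/k$. We set $f_k(z):=f(z)+\frac{\delta_k}2|z|^2$ and $\psi(y):=\sqrt{1+|y|^2}-1$. Let $u_k$ minimize
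$$F_k[v]:=\int_\Omega\big[f_k(\nabla v)+\kappa_k\psi(v-w_k)\big]\,\mathrm dx\qquad\text{in }u_0+\mathrm W^{1,2}_0(\Omega,\mathbb R^N).$$
The Euler equation gives statement 3. Since $\delta_k\le\nabla^2f_k\le L+1$, the classical difference quotient method gives $u_k\in\mathrm W^{2,2}(\Omega,\mathbb R^N)$.

Comparison with $w_{j(k)}$ yields
$$\big(F[u_k]-\overline F_{u_0}[u]\big)+\frac{\delta_k}2\|\nabla u_k\|_2^2+\kappa_k\int_\Omega\psi(u_k-w_k)\,\mathrm dx\le\kappa_k\Big(\frac2k+\|w_j-w_k\|_1\Big).$$
All three terms on the left are non-negative. This proves statement 1 and $F[u_k]\to\overline F_{u_0}[u]$. In particular, $\nabla u_k$ is bounded in $\mathrm L^1$, and we may pass to a subsequence for which $M$ exists.

Every weak-$*$ limit of $f(\nabla u_k)\mathscr L^n$ on $\overline\Omega$ dominates $f(\mathrm Du)$ and has the same total mass. So it equals $f(\mathrm Du)$. Let $f_0:=f^\infty-\lambda|\cdot|$, which is convex. For $\varepsilon>0$ we have $f\ge f_0+(\lambda-\varepsilon)|\cdot|-C_\varepsilon$, and hence
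$$f(\mathrm Du)\ge f_0(\mathrm Du)+(\lambda-\varepsilon)M-C_\varepsilon\mathscr L^n.$$
Taking singular parts and sending $\varepsilon\searrow0$ gives $M^{\rm s}\le|\mathrm D^{\mathrm s}u|$. Since $M\ge|\mathrm Du|$, statement 2 follows.

For statement 4, let $\Phi_t$ be the flow of $X_i$, and set $u_k^t:=u_0+(u_k-u_0)\circ\Phi_t$. We apply the computation of Lemma 3.1 to the three terms of $F_k$. For the quadratic term, the factor $1+|z|$ is replaced by $\delta_k(1+|z|)^2$. For the last term, the derivatives fall on $w_k-u_0$ and are compensated by $\kappa_k$. We obtain
$$F_k[u_k^t]+F_k[u_k^{-t}]-2F_k[u_k]\le Ct^2,$$
with $C$ independent of $k$. The function $\frac12(u_k^t+u_k^{-t})$ is admissible, and $\psi$ is convex. Therefore
$$\int_\Omega\Big[f_k(\nabla u_k^t)+f_k(\nabla u_k^{-t})-2f_k\Big(\frac{\nabla u_k^t+\nabla u_k^{-t}}2\Big)\Big]\mathrm dx\le Ct^2.$$
As $t\to0$, the quotients $(\nabla u_k^t-\nabla u_k)/t$ converge in $\mathrm L^2$ to $\xi:=\nabla\partial_{X_i}(u_k-u_0)$. Fatou's lemma gives $\int_\Omega\nabla^2f_k(\nabla u_k)(\xi,\xi)\,\mathrm dx\le C$. On $\Omega_{d_0}$ we have $|\xi-\partial_i'\nabla u_k|\le C(1+|\nabla u_k|)$. Now (5.2) follows from (Hes) and statement 1. ∎

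Estimate (5.2) involves only tangential derivatives of $\nabla u_k$. Two quantities can nevertheless be followed in the normal direction. The modulus $|\nabla'u_k|$ solves a continuity equation, because $\nabla u_k$ is curl-free. The normal stress $\tau_ke$ is controlled by $\operatorname{div}\tau_k$, and at large gradients it detects the angle between $\nabla u_k$ and the normal. The next proof combines these two facts.

*Proof of Theorem 2.3.* Fix $\eta\in(0,1)$. Choose $K>\max\{R,\sup_\Omega|\nabla u_0|\}$ such that
$$|\nabla f(z)-\nabla f^\infty(z)|\le\tfrac12\eta^2\quad\text{and}\quad\nabla^2f(z)(z,z)\le\eta^2|z|\qquad\text{for }|z|>K.\tag{5.3}$$
In this proof, $c$ and $C$ do not depend on $k$, $\eta$, $K$, or $h$. We drop the index $k$ from $\tau_k$, $\delta_k$, $\mathcal E_k$, and on $\Omega_{d_0}$ we abbreviate
$$z:=\nabla u_k,\qquad\rho:=|z|,\qquad Q:=z/\rho,\qquad p:=|z'|,\qquad\alpha:=p/\rho=|Q'|.$$
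The quotients are set to zero where $\rho=0$. We introduce
$$\zeta:=\min_{a\in\mathbb R^N,\,|a|=1}\big[f^\infty(a\otimes e)-\tau\cdot(a\otimes e)\big],\qquad\gamma:=\big(\sqrt{\zeta_+}-\eta\big)_+,\qquad S:=\{\zeta>\eta^2,\ p>K\}.$$
The functions $\zeta_+$ and $\gamma$ are bounded by $C$.

*Step 1: $\sqrt\zeta$ measures the angle.* We have
$$\min_{|a|=1}|Q-a\otimes e|^2=2-2|Qe|\in[\alpha^2,2\alpha^2].$$
A vector $a$ which attains this minimum satisfies $\delta z\cdot(a\otimes e)\ge0$. So (5.1) and (5.3) give $\zeta\le C\alpha^2+\frac12\eta^2$ on $\{\rho>K\}$, and hence
$$\eta<\sqrt\zeta\le C\alpha\qquad\text{on }S.\tag{5.4}$$
From now on, $a$ denotes a minimizer in the definition of $\zeta$. On $\{\rho>K,\ \delta\rho\le\eta^2\}$ we have $|\tau-\nabla f^\infty(Q)|\le2\eta^2$. On this set, (5.1) therefore gives
$$\zeta\ge c|Q-a\otimes e|^2-2\eta^2\ge c\alpha^2-2\eta^2.\tag{5.5}$$
In particular,
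$$\alpha+|Q-a\otimes e|+|\nabla f^\infty(a\otimes e)-\tau|\le C\sqrt\zeta\qquad\text{on }S\cap\{\delta\rho\le\eta^2\}.\tag{5.6}$$

*Step 2: derivatives of $\gamma$.* On $S$ we define
$$g:=1+\mathcal E/\sqrt\rho,\qquad r:=\delta(\rho+|\nabla'z|)+g\,\mathbb 1_{\{\delta\rho>\eta^2\}}.$$
We have $\int_{\{\delta\rho>\eta^2\}}\rho\,\mathrm dx\le\eta^{-2}\delta\int\rho^2\,\mathrm dx\to0$. Hence Lemma 5.1 and the Cauchy–Schwarz inequality show that
$$\int_S\rho g^2\,\mathrm dx\le C\qquad\text{and}\qquad\lim_{k\to\infty}\int_S\rho r\,\mathrm dx=0.\tag{5.7}$$
The following three bounds hold on $S$:
$$|\nabla'Q|\le Cg,\qquad|\nabla'\tau|\le Cg+\delta|\nabla'z|,\qquad|Q\cdot\partial_i'\tau|\le\eta g+\delta|\nabla'z|.\tag{5.8}$$
The first follows from (Ell). The other two follow from the Cauchy–Schwarz inequality for the form $\nabla^2f(z)$, combined with (Hes) and (5.3), respectively.

The function $\zeta$ is weakly differentiable. At a.e. point we may differentiate it with the minimizing vector $a$ held fixed, because the resulting function touches $\zeta$ from above. Thus
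$$\partial_i\zeta=\big(\nabla f^\infty(a\otimes e)-\tau\big)\cdot(a\otimes\partial_ie)-(a\otimes e)\cdot\partial_i\tau .$$
For the normal derivative we use $\partial_ee=0$ and $|(\partial_e\tau)e|\le|\operatorname{div}\tau|+C|\nabla'\tau|$. This gives $|\partial_e\zeta|\le C(g+r)$ on $S$.

For the tangential derivatives we split $a\otimes e=Q+(a\otimes e-Q)$. On $S\cap\{\delta\rho\le\eta^2\}$, estimates (5.4), (5.6), and (5.8) give $|\nabla'\zeta|\le C\sqrt\zeta\,g+Cr$. On the rest of $S$ we simply have $|\nabla'\zeta|\le C(1+\delta\rho+|\nabla'\tau|)\le Cr$. Dividing by $2\sqrt\zeta$ and using (5.4) and (5.6) again, we arrive at
$$|\nabla'\gamma|+\alpha|\partial_e\gamma|\le C(g+r/\eta)\qquad\text{on }S.\tag{5.9}$$

*Step 3: a continuity equation.* On $\{p>0\}$ we put
$$T:=z'/p=Q'/\alpha,\qquad b:=e-\frac{T^{\sf T}(ze)}p=e-\frac{T^{\sf T}(Qe)}\alpha .$$
Then $Te=0$, $b\cdot e=1$, and $|b-e|\le1/\alpha$. Let $T_j$ be the columns of $T$. The symmetry of $\nabla^2u_k$ gives
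$$\partial_ep=T\cdot\partial_ez=\sum_jT_j\cdot(\partial_jz)e=\sum_jT_j\cdot\big[\partial_j(ze)-z\,\partial_je\big].$$
Consequently, the derivatives of $ze$ cancel in
$$\operatorname{div}(pb)=p\operatorname{div}e-\sum_jT_j\cdot z\,\partial_je-(\operatorname{div}T)\cdot(ze).$$
The rows of $T$ and the field $b-e$ are orthogonal to $e$. Since $\partial_ee=0$, their divergences involve only tangential derivatives. By (5.8) we therefore have $|\operatorname{div}T|\le Cg/\alpha$ and $|\operatorname{div}b|\le Cg/\alpha^2$ on $S$. As $K<p=\alpha\rho$ there, we conclude that
$$\big|\operatorname{div}\big((p-K)b\big)\big|\le C\rho g/\alpha\qquad\text{on }S.\tag{5.10}$$

Now consider the field
$$Y:=\gamma\,(p-K)_+\,b,$$
which vanishes outside $S$. It is a locally Lipschitz function of $(x,z)$. By (5.4), its derivative is bounded by $(1+\rho)(1+\rho+|\nabla z|)$ times a constant depending on $\eta$. Thus $Y\in\mathrm W^{1,1}(\Omega_{d_0},\mathbb R^n)$. On $S$ we have $\gamma\le C\alpha$ and $p\,|b\cdot\nabla\gamma|\le\rho(\alpha|\partial_e\gamma|+|\nabla'\gamma|)$. So (5.9) and (5.10) give
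$$|\operatorname{div}Y|\le C\rho\,(g+r/\eta)\,\mathbb 1_S .$$

The trace of $p$ on $\partial\Omega$ is $|\nabla'u_0|<K$. Hence $Y\cdot e=\gamma(p-K)_+$ has zero trace. We test $\operatorname{div}Y$ with $(1-d/h)_+$, where $h<d_0$, and use (5.7). The result is
$$\limsup_{k\to\infty}\frac1h\int_{\Omega_h}\gamma(p-K)_+\,\mathrm dx\le C\limsup_{k\to\infty}\Big(\int_{S\cap\Omega_h}\rho\,\mathrm dx\Big)^{1/2}.\tag{5.11}$$

*Step 4: the right-hand side of* (5.11). We have $\rho\alpha^2\le2(\rho-|ze|)$. Every weak-$*$ limit of $\rho\alpha^2\mathscr L^n$ is therefore bounded by $2(M-|(\mathrm Du)e|)$. This measure vanishes on $\partial\Omega$, by statement 2 of Lemma 5.1. By (5.4) we have $\rho\le C\eta^{-2}\rho\alpha^2$ on $S$, so the measures $\rho\mathbb 1_S\mathscr L^n$ do not concentrate on $\partial\Omega$ either. Hence the right-hand side of (5.11) is at most
$$C\,M\big(\Omega\cap\{d\le h\}\big)^{1/2}.$$

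*Step 5: the left-hand side of* (5.11). From (5.5) we obtain the pointwise bound
$$\gamma(p-K)_+\ge c\rho\alpha^2-C\eta\rho-CK-C\rho\,\mathbb 1_{\{\delta\rho>\eta^2\}}.$$
Let $O\subset\Omega_h$ be open, and let $\Xi\in\mathrm C^0_{\rm cpt}(O,\mathbb R^{Nn})$ with $|\Xi|\le1$. We integrate the last bound over $O$ and use $\rho\alpha^2\ge2\,\Xi\cdot z'-|\Xi|^2\rho$. This gives
$$\liminf_{k\to\infty}\int_{\Omega_h}\gamma(p-K)_+\,\mathrm dx\ge c\Big[2\int_O\Xi\cdot\mathrm d(\mathrm Du)'-\int_O|\Xi|^2\,\mathrm dM\Big]-C\eta-CK\mathscr L^n(O).$$
We can choose $O$ with arbitrarily small Lebesgue measure and $|\mathrm D^{\mathrm s}u|(\Omega_h\setminus O)=0$. We can then choose $\Xi$ arbitrarily close to $A'$ in $\mathrm L^2(O,|\mathrm D^{\mathrm s}u|)$. Since $M^{\rm s}=|\mathrm D^{\mathrm s}u|$, the bracket approaches $\int_{\Omega_h}|A'|^2\,\mathrm d|\mathrm D^{\mathrm s}u|$.

We combine this with (5.11) and Step 4, and finally send $\eta\searrow0$. We obtain
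$$\frac1h\int_{\Omega_h}|A'|^2\,\mathrm d|\mathrm D^{\mathrm s}u|\le C\,M\big(\Omega\cap\{d\le h\}\big)^{1/2}.$$
The right-hand side tends to $0$ with $h$, and (2.3) is proved. ∎

## 6 Regularity and uniqueness on convex domains

We keep the notation of Section 5 and assume in addition that $\Omega$ is convex. Then $\nabla^2d\le0$ on $\Omega_{d_0}$, and $\partial\Omega$ is connected. For a vector $\nu$ we write $\nu':=\nu-(\nu\cdot e)e$.

**Lemma 6.1** (minimizing boundaries are not tangential). *Let $a\in\mathbb R^N$ be a unit vector, and let $\phi(\nu):=f^\infty(a\otimes\nu)$. Let $E$ be a set of finite perimeter in $\Omega$ which minimizes $\int_\Omega\phi(\mathrm D\mathbb 1_E)$ under compactly contained modifications. Write $\mathrm D\mathbb 1_E=\nu|\mathrm D\mathbb 1_E|$. If*
$$\liminf_{h\searrow0}\frac1h\int_{\Omega_h}|\nu'|^2\,\mathrm d|\mathrm D\mathbb 1_E|=0,\tag{6.1}$$
*then $\mathrm D\mathbb 1_E=0$ in $\Omega$.*

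*Proof.* For $x\in\Omega_{d_0}$ and a unit vector $\nu$, we put
$$\xi:=\nabla\phi(\nu),\qquad\xi_\pm(x):=\nabla\phi(\pm e(x)),\qquad\ell_\pm:=\phi(\nu)-\xi_\pm\cdot\nu,$$
and we define
$$Z(x,\nu):=\ell_-(\xi_+-\xi)-\ell_+(\xi_--\xi).$$
By (5.1), both $\ell_\pm$ and $\pm(\xi_\pm-\xi)\cdot e$ are comparable to $|\nu\mp e|^2$. Since $|\nu-e|^2|\nu+e|^2=4|\nu'|^2$, it follows that
$$c|\nu'|^2\le Z\cdot e\le C|\nu'|^2.\tag{6.2}$$

Suppose first that $\phi$ is $\mathrm C^2$ away from $0$. With $X:=\xi_+-\xi_-$ and the skew-symmetric matrix $B:=\xi_-\otimes\xi_+-\xi_+\otimes\xi_-$, we can write
$$Z=\phi(\nu)X-(X\cdot\nu)\xi+B\nu.$$
For $\chi\in\mathrm C^1_{\rm cpt}(\Omega_{d_0})$ we claim that
$$\int\operatorname{div}_x(\chi Z)(x,\nu(x))\,\mathrm d|\mathrm D\mathbb 1_E|(x)=0,\tag{6.3}$$
where the divergence is taken at fixed $\nu$. Indeed, the first two terms of $Z$ produce $\phi(\nu)\operatorname{div}(\chi X)-\nu\cdot\nabla(\chi X)\xi$. This is the integrand of the first variation of the $\phi$-perimeter along $\chi X$. The contribution of $B\nu$ vanishes because $\mathrm D\mathbb 1_E$ is curl-free.

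Next we compute
$$\operatorname{div}_xZ=\ell_-\operatorname{div}\xi_+-\ell_+\operatorname{div}\xi_--\nu\cdot\nabla\xi_-(\xi_+-\xi)+\nu\cdot\nabla\xi_+(\xi_--\xi),$$
where $\nabla\xi_\pm=\pm\nabla^2\phi(\pm e)\nabla^2d$. The matrices $\nabla^2\phi(\pm e)$ are bounded, annihilate $e$, and dominate $\lambda(\mathrm{Id}-e\otimes e)$. Moreover, $\nabla^2d\le0$ and $(\nabla^2d)e=0$. Hence
$$\pm\operatorname{div}\xi_\pm\le-c|\nabla^2d|\qquad\text{and}\qquad|\nu^{\sf T}\nabla\xi_\pm|\le C|\nu'||\nabla^2d|.$$
Since $\ell_\pm\ge0$ and $\ell_++\ell_-\ge c$, we get
$$\operatorname{div}_xZ\le|\nabla^2d|\,(C|\nu'|-c)\le C|\nu'|^2.$$
For $\chi\ge0$, identity (6.3) thus yields
$$0\le\int\big(Z\cdot\nabla\chi+C\chi|\nu'|^2\big)\,\mathrm d|\mathrm D\mathbb 1_E|.\tag{6.4}$$

In general, $\phi$ is only $\mathrm C^{1,1}$ away from $0$. We then replace $\phi$ by $\omega_\varepsilon*\phi$ in the definition of $\xi_\pm$, and nowhere else. Identity (6.3) remains exact, and the properties used after it hold up to errors $O(\varepsilon)$. So (6.4) follows in the limit $\varepsilon\searrow0$.

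Let $h<h_0<d_0$. Let $\theta_h$ be smooth and non-decreasing, with $\theta_h=0$ near $0$, $\theta_h=1$ on $[h,\infty)$, and $\theta_h'\le2/h$. We insert $\chi=\theta_h(d)(h_0-d)_+^2$ in (6.4). With (6.2) we find
$$(2c-Ch_0)\int\theta_h(d)(h_0-d)_+|\nu'|^2\,\mathrm d|\mathrm D\mathbb 1_E|\le\frac Ch\int_{\Omega_h}|\nu'|^2\,\mathrm d|\mathrm D\mathbb 1_E|.$$
We fix $h_0$ so small that the first factor is positive. By (6.1) we conclude that $\nu'=0$ in $\Omega_{h_0}$.

As $\partial\Omega$ is connected, $\mathbb 1_E$ is a function of $d$ alone in $\Omega_{h_0}$, and this function has finitely many jumps. So there are arbitrarily small $t$ such that $\mathbb 1_E$ is constant near $\{d=t\}$. Replacing $\mathbb 1_E$ by this constant on $\{d>t\}$ is an admissible modification. Since $\phi\ge\lambda|\cdot|$, minimality gives $\mathrm D\mathbb 1_E=0$ on $\{d>t\}$. Letting $t\searrow0$ proves the lemma. ∎

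*Proof of Theorem 2.2.* A generalized minimizer $u$ is a local minimizer, and (Hes) implies (Reg). So we can apply Theorem 2.1 with $U=\Omega$. By (2.2) and (4.4), the conclusion of Theorem 2.3 reads
$$\lim_{h\searrow0}\int_I\frac1h\int_{\Omega_h}|\nu_\iota'|^2\,\mathrm d|\mathrm D\mathbb 1_{E_\iota}|\,\mathrm d\varkappa(\iota)=0.$$
By Fatou's lemma, (6.1) holds for $\varkappa$-a.e. set $E_\iota$. Lemma 6.1 and (2.2) give $\mathrm D^{\mathrm s}u=0$ in $\Omega$, that is, $u\in\mathrm W^{1,1}(\Omega,\mathbb R^N)$.

Now let $f$ be strictly convex. Any two generalized minimizers have the same gradient $\nabla u$, so by the first part they differ by a constant $y\in\mathbb R^N$. Suppose that $y\ne0$, and let $u$ be their mean value. Then $u+ty$ is a generalized minimizer for $|t|\le\frac12$. Hence the function
$$t\mapsto\int_{\partial\Omega}f^\infty\big((u-u_0+ty)\otimes e\big)\,\mathrm d\mathscr H^{n-1}\tag{6.5}$$
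is constant on $[-\frac12,\frac12]$. By (3.1), the function $t\mapsto|u-u_0+ty|$ must be affine on this interval, at a.e. boundary point. This means that
$$u-u_0=\vartheta y\qquad\text{with }|\vartheta|\ge\tfrac12\qquad\mathscr H^{n-1}\text{-a.e. on }\partial\Omega.$$

We show that $s:=\operatorname{sign}\vartheta$ is constant. Let $\Phi_t$ be the flow of $X_i$, and set $u^t:=u_0+(u-u_0)\circ\Phi_t$. We apply Lemma 3.1 on a large ball, to the integrand $f(z+\nabla u_0(x))$ and to the extension of $u-u_0$ by zero. Together with the minimality of $u$, this gives
$$\overline F_{u_0}[u^t]+\overline F_{u_0}[u^{-t}]-2\overline F_{u_0}\big[\tfrac12(u^t+u^{-t})\big]\le Ct^2.$$
The contribution of $\Omega$ to the left-hand side is non-negative. By (3.1), the integrand on $\partial\Omega$ is non-negative, and it is at least $\lambda|y|$ wherever $s\circ\Phi_t\neq s\circ\Phi_{-t}$. Therefore
$$\int_{\partial\Omega}|s\circ\Phi_t-s\circ\Phi_{-t}|\,\mathrm d\mathscr H^{n-1}\le Ct^2.$$
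Dividing by $t$ and letting $t\to0$, we see that the distributional derivative of $s$ along $X_i$ vanishes. The fields $X_i$ span the tangent spaces of the connected manifold $\partial\Omega$, so $s$ is constant.

The function (6.5) consequently has the derivative $s\int_{\partial\Omega}f^\infty(sy\otimes e)\,\mathrm d\mathscr H^{n-1}\ne0$. This contradiction proves $y=0$. ∎

## A The Neumann problem on an annulus

We show that Corollary 2.5 can fail on domains which are not simply connected. The example satisfies all other hypotheses of [4, Theorem 1.7].

**Proposition A.1** (simple connectedness is needed). *Let $\Omega=\{x\in\mathbb R^2:1<|x|<2\}$, $N=1$, $p>2$, and $g(t)=(1+|t|^p)^{1/p}-1$. There is $T_0\in\mathrm C^2(\overline\Omega,\mathbb R^2)$ with $\max|T_0|<1$ such that $\int_\Omega[g(|\nabla w|)-T_0\cdot\nabla w]\,\mathrm dx$ has no minimizer in $\mathrm W^{1,1}(\Omega)$.*

*Proof.* We use polar coordinates $(r,\theta)$, with angular unit vector $e_\theta$. Choose a $2\pi$-periodic function $v$ which is smooth outside $2\pi\mathbb Z$ and satisfies
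$$v(\theta)^3=|\theta|^{-2/p}\text{ near }0,\qquad\int_0^{2\pi}v^3\,\mathrm d\theta<0.$$
This is possible because $p>2$. For $0<\theta<2\pi$ we define $u:=\int_0^\theta v^3$. Then $u\in\mathrm{BV}(\Omega)$ and $\nabla u=r^{-1}v^3e_\theta$. The measure $\mathrm D^{\mathrm s}u$ is a positive multiple of $e_\theta\,\mathscr H^1\llcorner\{\theta=0\}$.

Set $\sigma:=g'(v^3/r)e_\theta$. Near $\theta=0$ we have $\sigma=(1+r^p\theta^2)^{1/p-1}e_\theta$. Near the zeros of $v$, the field $\sigma$ is $\mathrm C^2$ because $3(p-1)>2$. Thus $\sigma\in\mathrm C^2(\overline\Omega,\mathbb R^2)$ and $\sigma=e_\theta$ on $\{\theta=0\}$. Since $v$ is bounded from below, we also have $-1<\min\sigma\cdot e_\theta\le\max\sigma\cdot e_\theta=1$. For small $\varepsilon>0$, the field
$$T_0:=\sigma-\varepsilon r^{-1}e_\theta$$
therefore satisfies $\max|T_0|<1$.

The field $r^{-1}e_\theta$ is divergence-free and tangent to $\partial\Omega$. Hence the extension of the functional to $\mathrm{BV}(\Omega)$ equals
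$$\int_\Omega\big[g(|\nabla w|)-\sigma\cdot\nabla w\big]\,\mathrm dx+\Big[|\mathrm D^{\mathrm s}w|(\Omega)-\int_\Omega\sigma\cdot\mathrm{dD^s}w\Big].$$
The first integrand is minimal exactly for $\nabla w=\nabla u$. The second term is non-negative and vanishes for $w=u$. So $u$ is a minimizer in $\mathrm{BV}(\Omega)$, and every minimizer satisfies $\nabla w=\nabla u$.

By smooth approximation and Reshetnyak's continuity theorem, the infima over $\mathrm W^{1,1}(\Omega)$ and $\mathrm{BV}(\Omega)$ agree. But $\nabla u$ has non-zero circulation along the circles about $0$, so it is not the gradient of a function in $\mathrm W^{1,1}(\Omega)$. ∎
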